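\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem*{Question}{Question}

\newcommand{\R}{\mathbb R}
\newcommand{\bfbeta}{\boldsymbol\beta}
\newcommand{\bfb}{\mathbf b}
\newcommand{\bfg}{\mathbf g}
\newcommand{\bfh}{\mathbf h}
\newcommand{\bfu}{\mathbf u}
\newcommand{\bfv}{\mathbf v}
\newcommand{\bfz}{\mathbf z}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{A Cancellation Proof that $\ell_1$ Regularization\\ Selects the Largest Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Axiotis and Yasuda proved that, for a strictly convex differentiable loss, the first features to enter the Group LASSO solution as the regularization decreases have the largest gradient norm. This identifies the Group Sequential LASSO with Group Orthogonal Matching Pursuit. Their proof, like the standard alternative through optimality conditions, shows that an optimal solution moves continuously with the regularization parameter. We give a short proof that needs only the optimal \emph{value}. Its main step is to average a minimizer with a test point chosen so that one group of coordinates cancels. It uses no duality, subdifferential calculus, convergence of minimizers or continuity of the gradient. As a result, the theorem extends to convex losses that are differentiable only at the point where the gradient is evaluated.
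\end{abstract}

\section{Introduction}

Feature selection asks for a few inputs of a model that suffice to make a loss $l:\R^n\to\R$ small. When the features are vector-valued, the coordinates are partitioned into groups $T_1,\dots,T_t$, and each group is kept or discarded as a whole. We write $\bfbeta|_{T_i}$ for the vector that agrees with $\bfbeta$ on $T_i$ and is zero elsewhere.

Suppose that a set $S\subsetneq[t]$ of groups has been selected, and let $\overline S=[t]\setminus S$. There are two well-known ways to choose the next group. Group Orthogonal Matching Pursuit (Group OMP), which descends from \cite{PRK93}, minimizes $l$ over the selected groups and adds a group on which the resulting gradient has the largest norm. The Group Sequential LASSO \cite{LC14,AY23} instead places the Group LASSO penalty \cite{Tib96,YL06} on the unselected groups and minimizes
\begin{equation}\label{eq:objective}
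    F_\lambda(\bfbeta)\coloneqq l(\bfbeta)+\lambda P(\bfbeta),
    \qquad
    P(\bfbeta)\coloneqq\sum_{i\in\overline S}\norm{\bfbeta|_{T_i}}_2 .
\end{equation}
It lowers $\lambda$ until some unselected group becomes nonzero, and adds that group.

\subsection{Related work: prior proofs of the equivalence}
\label{sec:prior}

Yasuda et al.\ \cite{YBC23} showed that the two rules agree for least squares with scalar features. Axiotis and Yasuda \cite{AY23} extended this to groups and to all strictly convex differentiable losses, which lets the Group Sequential LASSO inherit the approximation guarantees of Group OMP. Their proof passes to the dual of \eqref{eq:objective}. It uses strong duality, the differentiability and strict convexity of the Fenchel conjugate of $l$, Berge's theorem for the continuity of the dual optimum, and the equality case of the Fenchel--Young inequality in both directions.

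The shortest earlier route that we know is the standard primal argument of sensitivity analysis. After computing the critical value $\tau$ of $\lambda$, one proves four facts about the minimizer $\bfbeta^\lambda$ of \eqref{eq:objective}.
\begin{enumerate}
    \item By the subdifferential (KKT) conditions, $\norm{\nabla l(\bfbeta^\lambda)|_{T_i}}_2=\lambda$ on every nonzero group $i\in\overline S$.
    \item By a growth estimate for $F_\lambda$, the minimizers $\bfbeta^\lambda$ stay bounded as $\lambda\to\tau$.
    \item By compactness and uniqueness, $\bfbeta^\lambda\to\bfbeta^\tau$.
    \item Since a differentiable convex function has a continuous gradient \cite[Corollary 25.5.1]{Roc70}, the identity in step 1 passes to the limit.
\end{enumerate}
Fadili, Malick and Peyr\'e \cite[Theorem 2]{FMP18} give a general result of this type, for a class of regularizers that includes the Group LASSO. Their hypotheses include a unique minimizer, uniformly bounded level sets and a continuous gradient. Mishkin and Pilanci \cite{MP23} study the continuity of both the optimal value and the solution path of the Group LASSO.

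Both routes spend most of their effort following an optimal solution as $\lambda$ varies, although the conclusion involves the gradient at only one point.

\begin{Question}
Can we tell which groups enter the solution without controlling where the solution is?
\end{Question}

\subsection{Our results}

We answer this question affirmatively, and so obtain a simpler proof of the main theorem of \cite{AY23}.

\begin{Theorem}[Axiotis and Yasuda \cite{AY23}]
\label{thm:main}
Let $l:\R^n\to\R$ be strictly convex and differentiable. For $\lambda>0$, let $\bfbeta^\lambda$ be the minimizer of $F_\lambda$, and put
\[
    \tau\coloneqq\sup\{\lambda>0:\bfbeta^\lambda|_{T_i}\neq0\text{ for some }i\in\overline S\}.
\]
Then $\bfbeta^\infty\coloneqq\lim_{\lambda\to\infty}\bfbeta^\lambda$ equals $\bfbeta^\tau$. Moreover, for all sufficiently small $\eps>0$ and all $i\in\overline S$,
\[
    \bfbeta^{\tau-\eps}|_{T_i}\neq0
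    \quad\Longrightarrow\quad
    \norm{\nabla l(\bfbeta^\infty)|_{T_i}}_2=\max_{j\in\overline S}\norm{\nabla l(\bfbeta^\infty)|_{T_j}}_2 .
\]
\end{Theorem}

Differentiability is a standing assumption in \cite[Section 2]{AY23}. As there, the statement presupposes that the objects it names are defined, that is, that each $\bfbeta^\lambda$ exists and $0<\tau<\infty$ (see Appendix \ref{sec:statement}).

In our proof, strict convexity serves only to make the minimizers unique. The argument establishes the following stronger statement at no extra cost.

\begin{Theorem}[Selection for convex losses]
\label{thm:convex}
Let $l:\R^n\to\R$ be convex, with $F_\lambda$ bounded below for each $\lambda>0$. Let $\bfb$ minimize $l$ on the subspace $\{P=0\}$, and suppose that $l$ is differentiable at $\bfb$. Put
\[
    \bfg\coloneqq\nabla l(\bfb),\qquad m\coloneqq\max_{j\in\overline S}\norm{\bfg|_{T_j}}_2 .
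\]
Then for all $\lambda>0$ sufficiently close to $m$, every minimizer of $F_\lambda$ vanishes on every group $i\in\overline S$ with $\norm{\bfg|_{T_i}}_2<m$.
\end{Theorem}

Both theorems are proved in Section \ref{sec:proof}. Under the restricted smoothness assumption used to analyze Group OMP, the argument also quantifies how close $\lambda$ must be to $m$. We prove this in Appendix \ref{sec:explicit}.

\begin{Corollary}[Explicit bound]
\label{cor:explicit}
In the setting of Theorem \ref{thm:convex}, suppose that $m>0$ and that $D\coloneqq l(\bfb)-\inf l$ is finite. Let $L_1>0$ satisfy $l(\bfb+\bfh)\le l(\bfb)+\langle\bfg,\bfh\rangle+\frac{L_1}{2}\norm{\bfh}_2^2$ for all $\bfh$ supported on one group. If $0<\eta<1$ and a minimizer of $F_{(1-\eta)m}$ is nonzero on a group $i\in\overline S$, then
\[
    \norm{\bfg|_{T_i}}_2\ge(1-\eta)m-\sqrt{2L_1D\eta}.
\]
\end{Corollary}

\subsubsection{Techniques}

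Suppose that a minimizer $\bfbeta$ of $F_\lambda$ is nonzero on an unselected group $T_i$, where it points in the unit direction $\bfv$. Take a step from $\bfb$ in the \emph{opposite} direction, to $\bfb-s\bfv$. At one point of the segment from $\bfbeta$ to $\bfb-s\bfv$, the group $T_i$ cancels and its penalty disappears. That point cannot be better than $\bfbeta$, and convexity turns this comparison into
\[
    \min F_\lambda\le l(\bfb-s\bfv)-\lambda s .
\]
The minimizer now appears only through $\bfv$, and we are free to choose $s$. If $T_i$ does not have the largest gradient norm, one fixed small $s$ keeps the right side a fixed amount below $l(\bfb)$ for all $\lambda$ near $m$. But the left side is concave in $\lambda$, hence continuous, and it equals $l(\bfb)$ at $\lambda=m$.

The cancellation replaces step 1 of Section \ref{sec:prior}, and can be viewed as a derivative-free form of that optimality condition. Steps 2--4 are replaced by the continuity of a concave function of one variable. They are not implicit in our proof, since all three can fail under the hypotheses of Theorem \ref{thm:convex}. For example, take $l(\bfbeta)=|\beta_1-1|$ on $\R^3$ with singleton groups, $S=\{3\}$ and $\bfb=0$, so that $m=1$. For $0<\lambda<1$, the minimizers are the points $(1,0,x)$ with $x\in\R$. They are unbounded, they stay away from $\bfb$, and $l$ has no gradient at any of them.

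\subsection{Related work: safe screening rules}

Safe screening, introduced by El Ghaoui, Viallon and Rabbani \cite{EVR12}, certifies that a coefficient is zero by confining the dual optimum to a small region. The formula for the critical parameter in Lemma \ref{lem:threshold} is standard in that literature (see \cite[Proposition 4]{NFGS17}) and also appears in \cite{AY23}. We include its proof for completeness. Corollary \ref{cor:explicit} has the same form as the duality gap tests of Ndiaye et al.\ \cite{NFGS17} and Raj et al.\ \cite{ROG16}. Those tests assume a Lipschitz gradient, which Theorem \ref{thm:main} does not provide. The concavity of the optimal value is classical. Our contribution is the cancellation argument and its use to reduce the theorem to this concavity.

\subsection{Open directions}

Axiotis and Yasuda ask for approximation guarantees for the one-shot LASSO, in which a single value of $\lambda$ selects many features. The obstacle they identify is that the solution may then be far from $\bfbeta^\infty$. The cancellation inequality holds for every $\lambda$, regardless of this distance. We do not know whether it leads to such a guarantee.

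\section{Preliminaries}

We work with the hypotheses and notation of Theorem \ref{thm:convex}. Differentiability at $\bfb$ means that
\begin{equation}\label{eq:derivative}
    l(\bfb+\bfh)=l(\bfb)+\langle\bfg,\bfh\rangle+o(\norm{\bfh}_2)\qquad\text{as }\bfh\to0 .
\end{equation}
We use two textbook facts. First, a convex function lies above its tangent plane, so $l(\bfbeta)\ge l(\bfb)+\langle\bfg,\bfbeta-\bfb\rangle$ for all $\bfbeta$. Second, a finite concave function on an open interval is continuous. The optimal value
\[
    V(\lambda)\coloneqq\inf_{\bfbeta\in\R^n}\bigl(l(\bfbeta)+\lambda P(\bfbeta)\bigr)
\]
is an infimum of affine functions of $\lambda$. It is therefore concave, and continuous on $(0,\infty)$.

\section{Group Sequential LASSO follows Group Orthogonal Matching Pursuit}
\label{sec:proof}

\subsection{The optimal value}

We begin with the usual computation of the critical parameter.

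\begin{Lemma}[Threshold]
\label{lem:threshold}
For $\lambda>0$, the point $\bfb$ minimizes $F_\lambda$ if and only if $\lambda\ge m$.
\end{Lemma}
\begin{proof}
Since $\bfb$ minimizes $l$ over the selected groups, $\bfg$ vanishes on them, while $\bfb$ vanishes on all other groups. The tangent inequality and Cauchy--Schwarz thus give $l(\bfbeta)\ge l(\bfb)-mP(\bfbeta)$. Hence $F_\lambda(\bfbeta)\ge l(\bfb)=F_\lambda(\bfb)$ when $\lambda\ge m$. When $\lambda<m$, take $j\in\overline S$ with $\norm{\bfg|_{T_j}}_2=m$. By \eqref{eq:derivative}, $F_\lambda(\bfb-s\bfg|_{T_j})=l(\bfb)-sm(m-\lambda)+o(s)$, which is less than $F_\lambda(\bfb)$ for small $s>0$.
\end{proof}

The next lemma is the main step. It uses only the definition of convexity.

\begin{Lemma}[Cancellation]
\label{lem:cancel}
Let $\bfbeta$ minimize $F_\lambda$, and suppose that $\bfbeta|_{T_i}=a\bfv$, where $i\in\overline S$, $a>0$ and $\norm{\bfv}_2=1$. Then for every $s>0$,
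\[
    V(\lambda)\le l(\bfb-s\bfv)-\lambda s .
\]
\end{Lemma}
\begin{proof}
The convex combination
\[
    \bfz\coloneqq\frac{s\bfbeta+a(\bfb-s\bfv)}{s+a}
\]
vanishes on $T_i$ and equals $\frac{s}{s+a}\bfbeta$ on the other unselected groups. So $(s+a)P(\bfz)=s(P(\bfbeta)-a)$, and by convexity of $l$,
\begin{align*}
    (s+a)V(\lambda)\le(s+a)F_\lambda(\bfz)
    &\le s\,l(\bfbeta)+a\,l(\bfb-s\bfv)+\lambda s\bigl(P(\bfbeta)-a\bigr)\\
    &= sV(\lambda)+a\bigl(l(\bfb-s\bfv)-\lambda s\bigr).
\end{align*}
Subtract $sV(\lambda)$ and divide by $a$.
\end{proof}

\subsection{The selected groups}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
There are finitely many groups, so it suffices to treat one $i\in\overline S$ with $\norm{\bfg|_{T_i}}_2<m$. Choose $\rho$ with $\norm{\bfg|_{T_i}}_2<\rho<m$. By \eqref{eq:derivative}, we can fix $s>0$ such that $l(\bfb-s\bfv)\le l(\bfb)+\rho s$ for all unit vectors $\bfv$ supported on $T_i$. By Lemma \ref{lem:threshold}, $l(\bfb)=V(m)$. Thus, whenever a minimizer of $F_\lambda$ is nonzero on $T_i$, Lemma \ref{lem:cancel} gives
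\[
    V(\lambda)\le V(m)-(\lambda-\rho)s .
\]
This inequality is false at $\lambda=m$. Both sides are continuous in $\lambda$, so it is false for all $\lambda$ near $m$.
\end{proof}

It remains to match the notation of the two theorems.

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $P(\bfbeta^\lambda)=0$, as is the case for $\lambda>\tau$, then $\bfbeta^\lambda$ minimizes $l$ on $\{P=0\}$. By strict convexity, there is only one such minimizer $\bfb$, and each $F_\lambda$ also has only one minimizer. Together with Lemma \ref{lem:threshold}, this shows that
\begin{equation}\label{eq:threshold}
    P(\bfbeta^\lambda)=0\iff\bfbeta^\lambda=\bfb\iff\lambda\ge m .
\end{equation}
Hence $\tau=m$ and $\bfbeta^\tau=\bfbeta^\infty=\bfb$. The remaining claim is Theorem \ref{thm:convex}.
\end{proof}

By \eqref{eq:threshold}, some unselected group is nonzero at every $\lambda<\tau$. So the Group Sequential LASSO has a group to add at $\lambda=\tau-\eps$, and every group it may add is a valid choice for Group OMP.

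\appendix

\section{An explicit bound under restricted smoothness}
\label{sec:explicit}

\begin{proof}[Proof of Corollary \ref{cor:explicit}]
Let $\lambda=(1-\eta)m$ and $\delta=\lambda-\norm{\bfg|_{T_i}}_2$. We may assume that $\delta>0$. Concavity of $V$, Lemma \ref{lem:cancel} and smoothness give, for every $s>0$,
\[
    l(\bfb)-\eta D=(1-\eta)V(m)+\eta V(0)\le V(\lambda)\le l(\bfb)-\delta s+\frac{L_1}{2}s^2 .
\]
Taking $s=\delta/L_1$ yields $\delta^2\le2L_1D\eta$.
\end{proof}

\section{Remarks on the statement of the main theorem}
\label{sec:statement}

\paragraph{Existence.}
Strict convexity does not guarantee that $\bfbeta^\lambda$ exists, as $l(\beta)=e^\beta+\beta$ with $S=\varnothing$ and $\lambda<1$ shows. Once the minimizers exist, however, $\tau$ is automatically finite. Indeed, $F_1$ is continuous and strictly convex, so it exceeds $V(1)$ by at least some $c>0$ on the unit sphere around $\bfbeta^1$. By convexity, $F_1(\bfbeta)\ge V(1)+c\norm{\bfbeta-\bfbeta^1}_2$ outside that sphere. Hence $F_1$ attains its minimum on the subspace $\{P=0\}$, where it equals $l$. Thus $\bfb$ exists, which is all that \eqref{eq:threshold} requires. If $m>0$, then $\tau=m$. If $m=0$, then $\bfb$ is the global minimizer of $l$ and no further group ever enters.

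\paragraph{Ties.}
If one group alone has the largest gradient norm, then \eqref{eq:threshold} shows that the implication in Theorem \ref{thm:main} is an equivalence. With ties, the converse can fail. Take singleton groups, $S=\varnothing$ and
\[
    l(\bfbeta)=\tfrac12(\beta_1+2\beta_2)^2+\tfrac12\beta_2^2-\beta_1-\beta_2 ,
\]
so that $\bfg=(-1,-1)$ and $\tau=1$. Let $\lambda=1-\eps$ with $0<\eps\le\frac12$. The gradient of $l$ at $(\eps,0)$ is $\bfu=(-\lambda,\,2\eps-1)$, and $\norm{\bfu}_\infty=\lambda$. The tangent inequality at this point gives
\[
    l(\bfbeta)\ge l(\eps,0)+\lambda\eps+\langle\bfu,\bfbeta\rangle\ge F_\lambda(\eps,0)-\lambda\norm{\bfbeta}_1 .
\]
So $\bfbeta^\lambda=(\eps,0)$, and only one of the two tied coordinates enters.

\end{document}
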